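# Nearly Tight Size Bounds for Linear and Second-Order Cone Formulations of Stochastic Unit Commitment on Large Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic unit commitment model describes each generator at every node of a scenario tree, so its size is governed by the number of constraints needed per node. Guan, Pan and Zhou replace the quadratic fuel cost of a single generator by a piecewise linear one. For $N$ nodes and accuracy $\epsilon$, this gives a linear program of size $O(N/\epsilon)$. We determine, up to logarithmic factors, how far that size can be reduced on large trees. For a fixed generator, size $O(N/\sqrt\epsilon)$ suffices to approximate the convex hull within $\epsilon$ in every coordinate. Conversely, suppose that the ramp rate is smaller than the output range, the start-up/shut-down limit exceeds the minimum output, $\epsilon$ is small, and $N\ge\epsilon^{-6}$. Then on some tree every linear formulation of this accuracy has size $\Omega(N/(\sqrt\epsilon\log(1/\epsilon)))$. The same bound divided by $\log N$ holds for second-order cone formulations. For one explicit generator, both bounds hold with two periods even if only optimal values, over all prices and probabilities, must be approximated. We also bound the size of exact formulations for piecewise linear costs from above and below.

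## 1 Introduction

Unit commitment (UC) schedules the on/off status and output of generators subject to output bounds, ramp limits, and minimum-up/-down times. The problem with one generator and given prices, called single-UC, is the subproblem in decomposition methods. Its convex hull is also the strongest description of one generator that a larger model can contain.

For deterministic single-UC with ramping and quadratic cost, Frangioni and Gentile [10] gave an $O(T^3)$ time algorithm over $T$ periods, and Wuijts et al. [22] gave algorithms that are faster in practice. Rajan and Takriti [20] described the minimum-up/-down time polytope with linearly many inequalities. Polynomial-size formulations with ramping appear in [1, 13, 16]. A recent overview is given in [8].

Under uncertainty, the periods become the $N$ nodes of a scenario tree. Valid inequalities for this setting were derived in [15, 19]. For piecewise linear cost, Guan, Pan and Zhou [13] showed that a finite set $\mathcal Q$ of output levels suffices. Their dynamic program takes $O(N|\mathcal Q|(|\mathcal Q|L+\ell))$ time, where $L$ and $\ell$ are the minimum-up and minimum-down times. Its dual is an integral linear program of that size. Approximating a quadratic cost within $\epsilon$ takes order $\epsilon^{-1/2}$ pieces, so the size becomes $O(N/\epsilon)$.

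One might expect a much better dependence on $\epsilon$. Ben-Tal and Nemirovski [2] approximate a three-dimensional second-order cone with $O(\log(1/\epsilon))$ inequalities. Hence $O(N\log(1/\epsilon))$ inequalities suffice if the on/off statuses are fixed, and also if all ramp limits are dropped. We show that this saving is lost when both features are present. Our results are as follows.

1. In Section 2, the cost is convex and piecewise linear. We give an algorithm and an exact formulation of size $O(N|\mathcal Q|\min\{R,L\})$, where $R$ is the number of periods needed to ramp across the output range. Suppose that this range is at least twice the ramp rate, and that $Q_0$ of the levels permit a shut-down. Then, for large $N$, some tree requires $N(Q_0-8)/16$ inequalities.
2. In Sections 3.1–3.3, the cost is quadratic and the generator is fixed. Size $O(N/\sqrt\epsilon)$ suffices. For small $\epsilon$ and $N\ge\epsilon^{-6}$, this is worst-case optimal up to logarithmic factors among linear and second-order cone formulations. The lower bound holds whenever the ramp rate is smaller than the output range and the start-up/shut-down limit exceeds the minimum output.
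3. In Section 3.4, we give a two-period example in which the same lower bounds hold for formulations that only approximate the optimal expected cost.

As in [13], the constraints of a formulation may depend on the generator and the tree, but not on the prices or probabilities.

We know of no earlier lower bound of this kind for approximate UC formulations. For related quadratic sets on graphs, the exact second-order cone formulations in [6, 7] are exponentially large on stars, and [6] gives linear-size approximations under growth conditions on the graph. These are upper bounds.

Our lower bounds use Yannakakis's factorization argument [23], fooling sets (see [9]), and Razborov's corruption method [21] as applied to approximate formulations in [3]. Lemma 4 follows the idea of approximating rectangles by functions of few coordinates [5, 11, 17]. The general theorems of that type lose a constant factor in the exponent, whereas we need the coefficient of $N$.

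## 2 Stochastic Single-UC with Piecewise Linear Cost Function

We use the model of [13, Section 4]. The scenario tree has $N$ nodes, its root is node $1$, and all its leaves lie in period $T$. Node $m$ has period $t(m)$, parent $m^-$, set of children $\mathcal C(m)$, probability $p_m$, and price $q_m$. Its subtree, including $m$, is $\mathcal V(m)$.

The generator has output bounds $0\le\underline C<\overline C$, ramp rate $V>0$, and start-up/shut-down limit $\overline V\in[\underline C,\overline C]$. Its start-up and shut-down costs are $\overline U$ and $\underline U$, and its fuel cost $f$ is convex and continuous on $[\underline C,\overline C]$. It is initially offline and free to start, so $x_{1^-}=y_{1^-}=0$. The problem is

$$\min\ \sum_m p_m\big(\overline Uu_m+\underline U(y_{m^-}-y_m+u_m)+\varphi_m-q_mx_m\big)\tag{1}$$

subject to the following constraints at every node $m$:

$$
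\begin{aligned}
&y_m\in\{0,1\},\qquad u_m=y_m(1-y_{m^-}),\qquad \underline Cy_m\le x_m\le\overline Cy_m,\\
&y_m-y_{m^-}\le y_{m'}\quad\text{for } m'\in\mathcal V(m)\text{ with }t(m')-t(m)<L,\\
&y_{m^-}-y_m\le1-y_{m'}\quad\text{for } m'\in\mathcal V(m)\text{ with }t(m')-t(m)<\ell,\\
&x_m-x_{m^-}\le Vy_{m^-}+\overline V(1-y_{m^-}),\qquad x_{m^-}-x_m\le Vy_m+\overline V(1-y_m),\\
&\varphi_m\ge f(x_m)\ \text{ if }y_m=1,\qquad \varphi_m\ge0\ \text{ if }y_m=0.
\end{aligned}
$$

The first line defines the status, start-up and output variables. The next two impose the minimum-up/-down times, and the last two impose the ramp limits and fuel cost.

A feasible point $(x,y,u,\varphi)$ is a *schedule*, and $\mathcal H(f)$ is the convex hull of the schedules. This hull is closed, since it is a compact set plus the nonnegative orthant in $\varphi$.

A *linear formulation* of a set expresses it as the projection of a polyhedron. Its *size* is the number of inequalities, with equations not counted. We write $[a,b]_{\mathbb Z}$ for the integers from $a$ to $b$, and put $s_+=\max\{s,0\}$ and $R=\lceil(\overline C-\underline C)/V\rceil$.

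### 2.1 An Optimality Condition

In this section $f$ has $K$ linear pieces. Let $\mathcal Q$ consist of the points of $[\underline C,\overline C]$ that are congruent modulo $V$ to $\underline C$, $\overline C$, $\overline V$, or a breakpoint of $f$. We call these points *levels*. There are at most $(K+2)(R+1)$ of them. The following observation comes from [13]. We state it with shifts by $V$ in both directions.

**Proposition 1.** *Give each node of a forest an interval with endpoints in $\mathcal Q$ and a continuous cost that is linear between consecutive levels. Choose outputs in these intervals so that adjacent outputs differ by at most $V$. If this is possible, some cheapest choice uses only levels.*

*Proof.* Start from an optimum. Fix the outputs that are levels, and confine every other output to the interval between its neighboring levels. This gives a linear program. At an optimal vertex, each component formed by tight ramp constraints contains a level, since otherwise the component could be shifted both ways. All outputs of the component are congruent modulo $V$, so all are levels. ∎

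We next split the dispatch problem on a path into smaller problems. This is a version, modulo $V$, of the threshold decomposition of separable convex problems [14].

Let $0=\rho_0<\dots<\rho_{\kappa-1}$ be the residues of $\mathcal Q-\underline C$ modulo $V$, and put $\rho_\kappa=V$. For $k\in[1,\kappa]_{\mathbb Z}$, a *cell of class $k$* is an interval $\underline C+iV+[\rho_{k-1},\rho_k]$ contained in $[\underline C,\overline C]$. Class $k$ has $r_k\in\{R-1,R\}$ cells, and

$$\kappa R\le\sum_k(r_k+1)\le2|\mathcal Q|.\tag{2}$$

Let $\nu_k(x)$ count the cells of class $k$ below the level $x$. For a function $g$, let $g^k(i)$ be the sum of its increments over the lowest $i$ cells of class $k$. Then

$$g(x)=g(\underline C)+\sum_kg^k(\nu_k(x))\qquad(x\in\mathcal Q).\tag{3}$$

Consider a path $P$ whose nodes have convex costs $g_m$ that are linear on cells. Let $E_P(x,x')$ be the least cost of a ramp-feasible sequence of levels from $x$ to $x'$. Let $E_P^k(i,i')$ be the least cost, under the functions $g_m^k$, of a sequence in $[0,r_k]_{\mathbb Z}$ from $i$ to $i'$ with steps of size at most one. In both definitions the last node is not charged, and the value is $+\infty$ if there is no such sequence.

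**Proposition 2.** *With $m$ ranging over the charged nodes,*

$$E_P(x,x')=\sum_m g_m(\underline C)+\sum_kE_P^k(\nu_k(x),\nu_k(x')).$$

*Proof.* An interval of length $V$ contains at most one cell of each class. So $\nu_k$ maps feasible sequences to feasible sequences, and (3) gives "$\ge$".

Conversely, take an optimal sequence $(i_m^k)_m$ for each class, and set $x_m=\underline C+\sum_k(\rho_k-\rho_{k-1})i_m^k$. These outputs lie in $[\underline C,\overline C]$, run from $x$ to $x'$, and change by at most $V$ per step. Since $g_m'$ is nondecreasing, its integral over $[\underline C,x_m]$ is at most its integral over any union of cells of the same total length. Hence $g_m(x_m)\le g_m(\underline C)+\sum_kg_m^k(i_m^k)$. Proposition 1 replaces these outputs by levels at no extra cost. ∎

### 2.2 An $O(N|\mathcal Q|\min\{R,L\})$ Time Dynamic Programming Algorithm

We minimize an arbitrary linear objective $c=(c^x,c^y,c^u,c^\varphi)$ with $c^\varphi\ge0$. Apart from start-up, an online node costs $g_m(x)=c_m^xx+c_m^y+c_m^\varphi f(x)$. An *operation* is an addition or a minimum of two numbers.

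#### The Transitions

For a function $F$ on $\mathcal Q$, define

$$(\Pi F)(x)=\min_{|x'-x|\le V}F(x'),\qquad (E_P\circ F)(x)=\min_{x'}\{E_P(x,x')+F(x')\}.$$

**Lemma 1.** *All values of $\Pi F$ take $O(|\mathcal Q|)$ operations. Given the tables $E_P^k$ and the constant in Proposition 2, all values of $E_P\circ F$ take $O(R|\mathcal Q|)$ operations.*

*Proof.* Write $(i,k)$ for the level $\underline C+iV+\rho_k$, where $0\le k<\kappa$, and call $i$ its block. The window around $(i,k)$ consists of a suffix of block $i-1$, all of block $i$, and a prefix of block $i+1$. Prefix and suffix minima within blocks therefore give $\Pi F$.

For the second claim, fix blocks $i,i'$, and treat entries outside their ranges as $+\infty$. Note that $\nu_a(i,k)=i+\mathbf 1[a\le k]$. Put

$$A_k=\sum_{a\le k}E_P^a(i+1,i'+1),\qquad B_k=\sum_{a>k}E_P^a(i,i').$$

For $k\le k'$, the sum over classes for the pair $(i,k),(i',k')$ is $A_k+\sum_{k<a\le k'}E_P^a(i,i'+1)+B_{k'}$. After adding $F(i',k')$, its minimum over $k'\ge k$ is $A_k+W_k$, where

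$$W_k=\min\{B_k+F(i',k),\ E_P^{k+1}(i,i'+1)+W_{k+1}\},\qquad W_\kappa=+\infty.$$

Likewise, the minimum over $k'\le k$ is $W'_k+B_k$, where $W'_0=F(i',0)$ and

$$W'_k=\min\{A_k+F(i',k),\ E_P^k(i+1,i')+W'_{k-1}\}.$$

Each pair of blocks takes $O(\kappa)$ operations. There are at most $(R+1)^2$ pairs, so (2) proves the claim. ∎

#### The Bellman Equations

Put $e(m)=\min\{T,t(m)+L-1\}$. We use three optimal values for the subtree $\mathcal V(m)$:

- $F_m^e(x)$ applies when the unit is online at level $x$ and must stay online through period $e\in[t(m),e(m)]_{\mathbb Z}$. It excludes any start-up cost at $m$.
- $O_m$ applies when the unit is offline before $m$ and free to start.
- $D_m$ applies when the unit shuts down at $m$.

By Proposition 1, the optimum is $O_1$, where

$$F_m^{t(m)}(x)=g_m(x)+\sum_{m'\in\mathcal C(m)}\min\big\{\Pi F_{m'}^{t(m')}(x),\ D_{m'}\big\},\tag{4a}$$

$$F_m^e(x)=g_m(x)+\sum_{m'\in\mathcal C(m)}\Pi F_{m'}^e(x)\qquad(e>t(m)),\tag{4b}$$

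$$O_m=\min\Big\{\sum_{m'\in\mathcal C(m)}O_{m'},\ \ c_m^u+\min_{x\le\overline V}F_m^{e(m)}(x)\Big\},\tag{4c}$$

$$D_m=\sum_{m'\in\mathcal V(m):\ t(m')=t(m)+\ell}O_{m'}.\tag{4d}$$

In (4a), the option $D_{m'}$ is omitted when $x>\overline V$.

**Proposition 3.** *The value $O_1$ can be computed with $O(N|\mathcal Q|\min\{R,L\})$ operations, in a sequence that does not depend on $c$.*

*Proof.* Equations (4a), (4c) and (4d) take $O(N|\mathcal Q|)$ operations in total, and (4b) takes $O(N|\mathcal Q|L)$. It remains to replace the latter bound by $O(N|\mathcal Q|R)$.

Delete the edge $(m^-,m)$ whenever $m^-$ has several children or $L$ divides $t(m^-)$. The remaining components are paths, which we call *segments*. Consider a segment with top $a$ and bottom $b$, and let $h=\min\{L,T-t(a)+1\}$. It has at most $h$ nodes, and each of them satisfies $e(m)\ge t(b)$.

We compute $F_m^{t(m)}$ and $F_m^{e(m)}$ at every node, but the other functions $F_m^e$ only at $a$ and $b$. At $b$ we use (4b). Its children are tops of segments, and we charge this work to those segments. For $m\ne b$ and $e>t(m)$, let $m'$ be the node of the segment in period $\min\{e,t(b)\}$. Iterating (4b) gives

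$$F_m^e=E_{[m,m']}\circ F_{m'}^e,$$

and $F_{m'}^e$ is among the functions we compute.

The path $[m,m']$ is a prefix of the segment if $m=a$, and a suffix if $e=e(m)$. Extending the tables $E_P^k$ by one node takes $O(\sum_k(r_k+1)^2)=O(R|\mathcal Q|)$ operations. By Lemma 1, the whole segment therefore takes $O(hR|\mathcal Q|)$ operations.

We finish by showing that the numbers $h$ sum to at most $3N$. Let $N_t$ count the nodes in period $t$, with $N_0=0$. This sequence is nondecreasing because all leaves lie in period $T$. At most $2(N_t-N_{t-1})$ nodes in period $t$ have a sibling. These tops contribute at most

$$2\sum_t(N_t-N_{t-1})(T-t+1)=2N.$$

Every other top lies in a period $t\equiv1\pmod L$. The tops in such a period contribute at most $N_t+\dots+N_{\min\{T,t+L-1\}}$, and these sums total $N$. ∎

### 2.3 An Extended Formulation for Stochastic Single-UC with Piecewise Linear Cost Function

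We now dualize the computation, as in [13, 18]. Its inputs $g_m(x)$, $g_m^k(i)$, $c_m^u$ and $0$ are linear forms in $c$ with at most three terms. Whether an entry is infinite does not depend on $c$, so infinite entries can be deleted. Every remaining value $F_v$ has the form

$$F_v=\min_j\Big\{c^\top\zeta_{vj}+\sum_{v'\in I_{vj}}F_{v'}\Big\}.$$

Here $j$ takes at most two values, $\zeta_{vj}$ is a fixed vector, and $I_{vj}$ lists at most two earlier values. Let $v^*$ index $O_1$.

Replace each equation by the inequalities $F_v\le c^\top\zeta_{vj}+\sum_{v'\in I_{vj}}F_{v'}$, and maximize $F_{v^*}$. The computed values are feasible, and by induction they dominate every feasible solution. So the optimum is $O_1$. The dual minimizes $c^\top\sum_{v,j}w_{vj}\zeta_{vj}$ subject to

$$\sum_jw_{vj}-\sum_{(v',j):\ v\in I_{v'j}}w_{v'j}=\mathbf 1[v=v^*]\quad\text{for all }v,\qquad w\ge0,\tag{5}$$

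where occurrences in $I_{v'j}$ are counted with multiplicity.

**Theorem 1.** *For every generator, scenario tree, and convex piecewise linear $f$,*

$$\mathcal H(f)=\Big\{\sum_{v,j}w_{vj}\zeta_{vj}+(0,0,0,s):\ w\text{ satisfies (5)},\ s\ge0\Big\}.$$

*This formulation has $O(N|\mathcal Q|\min\{R,L\})$ variables, constraints, and nonzero coefficients.*

*Proof.* Both sets are closed and convex. By duality, they have the same minimum for every $c$ with $c^\varphi\ge0$. Every other linear objective is unbounded below on both. Hence they are equal. The count follows from Proposition 3. ∎

### 2.4 A Lower Bound for Exact Formulations

The nonnegative rank $\operatorname{rk}_+(X)$ is the least number of nonnegative rank-one matrices that sum to $X$. A *slack matrix* of a set lists the values of finitely many affine functions, each nonnegative on the set, at finitely many of its points.

**Lemma 2** ([23]). *If a set has a linear formulation of size $r$, each of its slack matrices has nonnegative rank at most $r+1$.*

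*Proof.* By Farkas' lemma, on the lifted polyhedron each function equals a nonnegative constant plus a nonnegative combination of the $r$ slacks. Evaluate this identity at lifts of the points. ∎

All our lower bounds use one family of matrices. Fix $M\le n$ and positive weights $d(j,k)$. The rows of a *threshold matrix* are the injections $\pi:[1,M]_{\mathbb Z}\to[1,n]_{\mathbb Z}$. Its columns are the pairs $(j,z)\in[0,M]_{\mathbb Z}\times\{0,1\}^n$, and

$$S_{\pi,(j,z)}=\sum_{k=1}^Md(j,k)\,\mathbf 1\big[z_{\pi(k)}\ne\mathbf 1[k>j]\big].\tag{6}$$

In UC terms, $j$ is an output chosen before the tree branches, and $\pi$ assigns a break-even output to each of $M$ scenarios. A schedule pays a penalty for each of these scenarios in which it has the wrong status.

A *broom* consists of a path $1,\dots,J$ with $J\ge L$, called the stem, and $n$ leaves attached to node $J$. We identify the coordinates of $z$ with the leaves.

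**Lemma 3.** *Let $\theta_0<\dots<\theta_M$ lie in $[\underline C,\overline V]$, with $\theta_0\ge\underline C+V$ or $\theta_M\le\overline C-V$. Let $h$ be a function on $[\underline C,\overline C]$, and let $\tau_j\le h$ be affine with equality exactly at $\theta_j$. Let $\Lambda$ be a linear form in the stem variables such that $\Lambda\ge h(x_J)$ whenever the stem is online, with equality attainable at each $x_J=\theta_j$.*

*Then the schedules with online stem have a slack matrix (6) with $d(j,k)=|\tau_{k-1}(\theta_j)-\tau_k(\theta_j)|$.*

*Proof.* If $\theta_0\ge\underline C+V$, define $z_m=y_m$ and $\mu_m=x_m+Vy_m$ for each leaf $m$. Otherwise define $z_m=1-y_m$ and $\mu_m=x_J-x_m+Vy_m$. The ramp limits give $\mu_m\ge z_mx_J$.

When $x_J=\theta_j$, equality can be attained at all leaves for any $z$. Online leaves produce $\theta_j-V$ in the first case and $\theta_j+V$ in the second. The other leaves may shut down, because $J\ge L$ and $\theta_j\le\overline V$.

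The function $\tau_{k-1}-\tau_k$ is positive at $\theta_{k-1}$ and negative at $\theta_k$. So it equals $w_k(b_k-x)$ with $w_k>0$ and $\theta_{k-1}<b_k<\theta_k$. For each $\pi$, consider

$$\Lambda-\tau_M(x_J)+\sum_kw_k\big(\mu_{\pi(k)}-b_kz_{\pi(k)}\big).\tag{7}$$

This is at least $h(x_J)-\tau_M(x_J)-\sum_kw_k(b_k-x_J)_+$. The sum telescopes, leaving $h(x_J)-\tau_i(x_J)\ge0$ for some $i$.

At the schedule $(j,z)$ just described, with $\Lambda=h(\theta_j)=\tau_j(\theta_j)$, expression (7) equals

$$\sum_kw_k(\theta_j-b_k)\big(z_{\pi(k)}-\mathbf 1[k>j]\big),$$

which is (6). ∎

**Proposition 4.** *Every threshold matrix has nonnegative rank at least $(n-M)M$.*

*Proof.* For each $m>M$ and $k\in[1,M]_{\mathbb Z}$, we select one row and one column. The row has $\pi(k)=m$ and $\pi(i)=i$ for $i\ne k$. The column has $j=k$, $z_i=\mathbf 1[i>k]$ for $i\le M$, and $z_i=\mathbf 1[i=m]$ for $i>M$.

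Row $(m,k)$ is positive in column $(m',k')$ exactly when $\mathbf 1[m=m']\ne\mathbf 1[k>k']$. This holds on the diagonal. For two distinct pairs, it cannot hold in both orders. Thus each nonnegative rank-one summand is positive on at most one diagonal entry. ∎

**Theorem 2.** *Let $f$ be convex and piecewise linear, and assume $\overline C-\underline C\ge2V$. Put $Q_0=|\mathcal Q\cap[\underline C,\overline V]|$ and $J=\max\{L,2R+1\}$. On the broom with stem length $J$ and $N\ge2(J+Q_0)$ nodes, every linear formulation of $\mathcal H(f)$ has size at least $N(Q_0-8)/16$.*

*Proof.* Assume $Q_0>8$. Restricting to the face with online stem adds only equations. Choose $\lambda$ larger than the absolute value of every slope of $f$, and let $f^\pm(x)=f(x)\pm\lambda x$. Define the convex functions

$$h^+(x)=\sum_{i=0}^Rf^+(\max\{\underline C,x-iV\}),\qquad h^-(x)=\sum_{i=0}^Rf^-(\min\{\overline C,x+iV\}).$$

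The forms $\Lambda^\pm=\sum_{i=0}^R(\varphi_{J-i}\pm\lambda x_{J-i})$ satisfy $\Lambda^\pm\ge h^\pm(x_J)$. Equality is attainable for every $x_J$, because a unit that starts at $\underline C$ can reach any output by node $J-R$.

Call a point a *corner* of a function if it is a breakpoint or an end of the domain. For integers $i\ge0$, the level $A+iV$ is a corner of $h^+$ when $A$ is $\underline C$ or a breakpoint of $f$. Likewise, the level $A-iV$ is a corner of $h^-$ when $A$ is $\overline C$ or a breakpoint. Only levels congruent to $\overline V$ can be missed. Within $[\underline C,\overline V]$, these are as numerous as the levels congruent to $\underline C$.

So one of $h^\pm$ has at least $Q_0/4$ corners in $[\underline C,\overline V]$. Since $\overline C-\underline C\ge2V$, at least $Q_0/8$ of them lie together in $[\underline C+V,\overline C]$ or together in $[\underline C,\overline C-V]$. Each corner has a supporting line that touches only there. Lemma 3 therefore applies with $Q_0/8-1\le M<Q_0$.

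Lemma 2 and Proposition 4 now give size at least $(N-J-M)M-1\ge NM/2$. ∎

**Remark 1.** Under the assumptions of Theorem 2, let $Q_0\ge16$. Theorems 1 and 2 then agree up to a constant factor if $\overline V=\overline C$ and $\min\{R,L\}$ is bounded. They also agree if $\overline V\ge\underline C+V$ and $R$ is bounded, since then $Q_0\ge|\mathcal Q|/R$. In both cases the worst-case size is $\Theta(N|\mathcal Q|)$.

## 3 Stochastic Single-UC with Quadratic Cost Function

We now fix the generator and a cost $f(x)=ax^2+bx+c$ with $a>0$. Constants in asymptotic bounds on formulation size may depend on both.

An *$\epsilon$-relaxation* is a set that contains $\mathcal H(f)$ and whose points all lie within distance $\epsilon$ of $\mathcal H(f)$ in the maximum norm. A *second-order cone formulation* may use three-dimensional second-order cone constraints as well as linear ones, and each cone adds one to the size. Larger cones are covered too, because they split into three-dimensional cones whose number is linear in the dimension [2].

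### 3.1 An Extended Formulation of Size $O(N/\sqrt\epsilon)$

**Proposition 5.** *For every scenario tree and $\epsilon\in(0,1]$, some $\epsilon$-relaxation has a linear formulation of size $O(N/\sqrt\epsilon)$. Its optimal value in (1) is within $T\epsilon$ of the true optimum.*

*Proof.* Let $k=\lceil V\sqrt{a/\epsilon}\rceil$, and let $\tilde f$ be the maximum of the tangents to $f$ at $\underline C+iV/k$, $i=0,1,\dots$. Then $f-\epsilon\le\tilde f\le f$ on $[\underline C,\overline C]$. So $\mathcal H(f)\subseteq\mathcal H(\tilde f)$, and adding $\epsilon$ to every $\varphi_m$ maps $\mathcal H(\tilde f)$ into $\mathcal H(f)$. This changes (1) by $T\epsilon$.

The breakpoints of $\tilde f$ have at most $k$ residues modulo $V$. Hence $|\mathcal Q|\le(k+3)(R+1)$, and Theorem 1 applies. ∎

### 3.2 A Lower Bound for Perturbed Threshold Matrices

Proposition 4 uses the zeros of a slack matrix, and a relaxation need not preserve any of them. We therefore need a bound that survives an error in every entry. To reach the exponent $1/2$, we must allow errors of the same order as the smallest positive entry.

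Throughout this subsection, $M\ge2$ and $s\ge M^{10}$. There are $sM$ bits $z_{gt}$, indexed by a group $g\in\mathbb Z_M$ and a position $t\in[1,s]_{\mathbb Z}$. Expectations are over independent uniform bits. A *selection* $i\in[1,s]_{\mathbb Z}^{\mathbb Z_M}$ picks one bit from each group.

**Lemma 4.** *For a set $\mathcal A$ of selections, let*

$$F(z)=s^{1-M}\sum_{i\in\mathcal A}\prod_g(2z_{g,i_g}).$$

*There is a function $G(z)=\alpha_0+2\sum_{g,t}\alpha_{gt}z_{gt}$, with $\alpha_0\ge0$ and $0\le\alpha_{gt}\le1$, such that*

$$\mathbb E\big(|F-G|-G/2\big)_+\le193/M^2.$$

*Proof.* The *mass* of a set of selections is its cardinality divided by $s^{M-1}$. A *slice* of the set is its part with one prescribed value $i_g=t$. Let $\alpha$ be the mass of $\mathcal A$, and let $\beta\le1$ be the largest mass of a slice.

Expand $F$ in the orthonormal monomials in the variables $2z_{gt}-1$. Each monomial that occurs uses at most one bit per group. Its coefficient is the mass of the selections in $\mathcal A$ that pick all its bits. For any $d$ fixed groups, these coefficients sum to $\alpha$, and each is at most $s^{1-d}$. Writing $F=\alpha+F_1+F_{\ge2}$ by degree, we obtain

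$$\mathbb EF_1^2\le\alpha M\beta,\qquad \mathbb EF_{\ge2}^2\le\alpha\sum_{d\ge2}\binom Md s^{1-d}\le\frac{\alpha M^2}{s}.\tag{8}$$

Also, $\mathbb EF_1^4\le3(\mathbb EF_1^2)^2$. We will use the inequality $(|Z|-\gamma)_+\le\min\{Z^2/(4\gamma),Z^4/\gamma^3\}$ for $\gamma>0$.

*Case 1: $\alpha\ge M^4$.* Take $G=\alpha$. The expectation in the statement is at most

$$\mathbb E(|F_1|-\alpha/4)_++\mathbb E(|F_{\ge2}|-\alpha/4)_+\le\frac{192M^2}{\alpha}+\frac{M^2}{s}\le\frac{193}{M^2}.$$

*Case 2: $\alpha<M^4$.* While the remaining set has a slice $i_g=t$ of mass at least $M^{-3}$, remove that slice and record its mass as $\alpha_{gt}$. At most $M^7$ slices are removed. Let $\alpha_0$ be the mass left at the end, and set all unrecorded coefficients to zero. Both $F$ and $G$ are sums over these parts. By the triangle inequality, it suffices to add the errors of the parts.

If the remainder is nonempty, (8) bounds its variance by $\alpha_0(M^{-2}+M^2/s)$. Its expected error is at most this variance divided by $2\alpha_0$, and hence at most $M^{-2}$.

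A removed slice contributes $2z_{gt}F'$ to $F$, where $F'$ is independent of group $g$ and has mean $\alpha_{gt}$. The coefficients of $F'$ on any $d$ fixed groups sum to $\alpha_{gt}$, and each is at most $s^{-d}$. So its variance is at most

$$\alpha_{gt}\big((1+1/s)^{M-1}-1\big)\le2\alpha_{gt}M/s.$$

The expected error of the slice is therefore $\mathbb E\big[2z_{gt}(|F'-\alpha_{gt}|-\alpha_{gt}/2)_+\big]\le M/s$.

The total is at most $M^{-2}+M^8/s\le2/M^2$. ∎

We now restrict the threshold matrix. We keep the rows $(\sigma,i)$, where $\sigma\in\mathbb Z_M$ is a shift, $i$ is a selection, and

$$\pi(k)=(\sigma+k,\ i_{\sigma+k}).$$

We keep the columns $(j,z)$ with $1\le j\le M$.

Say that a row and a vector $z$ have *pattern $h$* if $z_{\pi(k)}=\mathbf 1[k>h]$ for all $k$. An entry in column $(j,z)$ has *type 0* if the pattern is $j$, and *type 1* if it is $j-1$. In (6), entries of these types equal $0$ and $d(j,j)$, respectively. For a matrix $X$, put

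$$\Psi(X)=(\text{average type-1 entry of }X)-12\,(\text{average type-0 entry of }X).$$

A *rectangle* is the product of a set of rows and a set of columns.

**Lemma 5.** *If $X$ is the indicator matrix of a rectangle, then $\Psi(X)\le2600/(sM^2)$.*

*Proof.* For each $\sigma$, apply Lemma 4 to the selections $i$ for which $(\sigma,i)$ is a row of the rectangle. Call the resulting functions $F_\sigma$ and $G_\sigma$. Let $z^{\sigma,h}$ be $z$ with groups $\sigma+1,\dots,\sigma+h$ complemented. This vector is again uniform. Define

$$A_h(z)=\sum_\sigma F_\sigma(z^{\sigma,h}),\qquad B_h(z)=\sum_\sigma G_\sigma(z^{\sigma,h}).$$

The number of rows of the rectangle that have pattern $h$ with $z$ is $s^{M-1}2^{-M}A_h(z)$. The restricted matrix has $M^2s^M2^{sM-M}$ entries of each type. Whatever the columns of the rectangle are, it follows that

$$\Psi(X)\le\frac1{sM^2}\sum_{j=1}^M\mathbb E(A_{j-1}-12A_j)_+.\tag{9}$$

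By Lemma 4, $|A_h-B_h|\le B_h/2+\eta_h$, where $\eta_h\ge0$ and $\mathbb E\eta_h\le193/M$.

For a bit $m=(g,t)$, let $\alpha_{km}\in[0,1]$ be the number $\alpha_{gt}$ that belongs to the shift $\sigma=g-k$. Put $Y_k=\sum_m\alpha_{km}z_m$ and $\bar Y_k=\sum_m\alpha_{km}(1-z_m)$. For a constant $\alpha\ge0$ independent of $h$,

$$B_h=\alpha+2\sum_{k>h}Y_k+2\sum_{k\le h}\bar Y_k.$$

In particular, $B_{j-1}\le B_j+2Y_j$ and $B_j\ge2\bar Y_j+2\sum_{k>j}Y_k$. Therefore

$$A_{j-1}-12A_j\le3\Big(Y_j-3\bar Y_j-3\sum_{k>j}Y_k\Big)+\eta_{j-1}+12\eta_j.\tag{10}$$

Next we limit the weight carried by any one bit. Let $\alpha'_{km}=\alpha_{km}$ if $\sum_{k'>k}\alpha_{k'm}<1$, and let $\alpha'_{km}=0$ otherwise. Then $\sum_k\alpha'_{km}\le2$. Define $Y'_k$ and $\bar Y'_k$ with these weights.

A deleted weight is at most the sum of the later weights on the same bit. So $Y_j\le Y'_j+\sum_{k>j}Y_k$, and the bracket in (10) is at most

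$$Z_j=Y'_j-3\bar Y'_j-2\sum_{k>j}Y'_k.$$

Put $w_j=\sum_m\alpha'_{jm}$ and $W_j=\sum_{k\ge j}w_k$. Then $Z_j\le w_j$ and $\mathbb EZ_j=-W_j$.

The coefficient of $z_m$ in $Z_j$ is $4\alpha'_{jm}-2\sum_{k>j}\alpha'_{km}$. Its absolute value is at most $4$, and also at most $4\sum_{k\ge j}\alpha'_{km}$. The squared coefficients thus sum to at most $16W_j$. Hoeffding's inequality gives $\Pr[Z_j>0]\le\exp(-W_j/8)$.

Since $w_j=W_j-W_{j+1}$,

$$\sum_j\mathbb E(Z_j)_+\le\sum_jw_j\exp(-W_j/8)\le\int_0^\infty\exp(-w/8)\,dw=8.$$

The sum in (9) is therefore at most $3\cdot8+13\cdot193<2600$. ∎

**Proposition 6.** *Let $M\ge2$ and $n\ge M^{11}$. Let $S$ be a threshold matrix with $d(j,k)=\omega_j|2j-2k+1|$, where $1\le\omega_j\le2$. If $S\le X\le S+1/24$ entrywise, then*

$$\operatorname{rk}_+(X)\ge\frac{nM}{31200\,(1+2\ln M)}.$$

*Proof.* Take $s=\lfloor n/M\rfloor$, fix the unused bits to zero, and restrict $X$ as above. Type-0 entries are at most $1/24$, and type-1 entries lie in $[1,3)$. Thus $\Psi(X)\ge1/2$. All entries are below $3M^2$, because $\sum_k|2j-2k+1|=j^2+(M-j)^2\le M^2$.

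Let $vw^\top$ be a nonzero summand of a nonnegative factorization, scaled so that $\max v=1$. Then $\max w<3M^2$, and

$$vw^\top=\int_0^1\!\!\int_0^{3M^2}\mathbf 1[v>\lambda]\,\mathbf 1[w>\mu]^\top\,d\mu\,d\lambda.$$

If $\lambda\mu\ge3$, the rectangle in the integrand contains no type-1 entry, so its $\Psi$-value is nonpositive. The remaining region has area $3(1+2\ln M)$. By Lemma 5,

$$\Psi(vw^\top)\le\frac{7800\,(1+2\ln M)}{sM^2}.$$

Sum over the factorization and use $sM\ge n/2$. ∎

### 3.3 A Lower Bound for Linear and Second-Order Cone Formulations

To cover cone constraints we use two published results. We identify the three-dimensional second-order cone with the cone of $2\times2$ positive semidefinite matrices.

- **Rescaling [4].** If a finite matrix has entries $\operatorname{tr}(U_iW_j)\le B$, with $2\times2$ matrices $U_i,W_j\succeq0$, then these matrices can be chosen with spectral norm at most $\sqrt{2B}$.
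- **Polyhedral approximation [2].** For $0<\gamma\le1/2$, some polyhedral cone with a linear formulation of size $O(\log(1/\gamma))$ lies between $\{W:W\succeq0\}$ and $\{W:W+\gamma\operatorname{tr}(W)I\succeq0\}$.

**Lemma 6.** *Let $S$, $M$ and $n$ be as in Proposition 6, and suppose that a set has a slack matrix $X$ with $S\le X\le S+1/48$. Then its linear formulations have size $\Omega(nM/\log M)$, and its second-order cone formulations have size $\Omega(nM/(\log M\log n))$. The constants are absolute.*

*Proof.* The linear case follows from Lemma 2 and Proposition 6.

Consider a second-order cone formulation of size $r$. If a cone constraint is never satisfied strictly, its feasible values lie on one ray, and we replace it by equations and one inequality. By averaging, some feasible point satisfies all remaining cone constraints strictly. Conic duality then writes $X$ as a sum of nonnegative matrices, as in [12]. There is one rank-one matrix for the constant term and one for each inequality. For each cone there is a matrix $(\operatorname{tr}(U_iW_j))$ with $U_i,W_j\succeq0$.

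Rescale the factors of each cone, using $B=3M^2$. The linear function $W\mapsto\operatorname{tr}(U_iW)+\gamma\operatorname{tr}(U_i)\operatorname{tr}(W)$ is nonnegative on the approximating polyhedral cone. By Lemma 2, the matrix of its values at the $W_j$ has nonnegative rank $O(\log(1/\gamma))$. Its entries exceed $\operatorname{tr}(U_iW_j)$ by an amount between $0$ and $8\gamma B$.

Make this replacement for every cone, with $\gamma=1/(384B(r+1))$. The new sum lies between $S$ and $S+1/24$, and has nonnegative rank $O((r+1)\log((r+1)M))$. If $r>nM$, there is nothing to prove. Otherwise the logarithm is $O(\log n)$, and Proposition 6 gives the bound. ∎

**Theorem 3.** *Fix a generator with $\underline C<\overline V$ and $V<\overline C-\underline C$, and a quadratic cost with $a>0$. Let $\epsilon$ be sufficiently small and $N\ge\epsilon^{-6}$. On the broom with stem length $L$ and $N$ nodes, every linear formulation of an $\epsilon$-relaxation has size*

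$$\Omega\!\left(\frac{N}{\sqrt\epsilon\,\log(1/\epsilon)}\right),$$

*and every second-order cone formulation of an $\epsilon$-relaxation has size*

$$\Omega\!\left(\frac{N}{\sqrt\epsilon\,\log(1/\epsilon)\,\log N}\right).$$

*Proof.* Let $\rho=\min\{\overline V-\underline C,\ \overline C-\underline C-V\}>0$. For an integer $M$ chosen below, put $\delta=\rho/M$ and $\theta_j=\underline C+j\delta$. Apply Lemma 3 with $h=f$, $\Lambda=\varphi_J$, and $\tau_j$ the tangent at $\theta_j$. Since $f-\tau_k=a(x-\theta_k)^2$, we get

$$d(j,k)=a\delta^2|2j-2k+1|,\qquad w_k=2a\delta.$$

Because $\sum_kw_k=2a\rho$, the absolute coefficients and constant term of (7) have a sum bounded independently of $M$ and $N$. On all schedules, $\varphi_J$ is bounded below and the other variables in (7) are bounded. So adding a fixed multiple of $\sum_{m\le J}(1-y_m)$ makes (7) nonnegative on all of $\mathcal H(f)$. Its values on schedules with online stem do not change.

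The absolute coefficients of the resulting function sum to at most a constant $\Gamma$, independent of $M$ and $N$. After adding $\Gamma\epsilon$, the function is nonnegative on every $\epsilon$-relaxation. Dividing by $a\delta^2$ gives the slack matrix $S+\Gamma\epsilon/(a\delta^2)$, where $S$ has $\omega_j=1$.

Choose

$$M=\Big\lfloor\rho\sqrt{a/(48\Gamma\epsilon)}\Big\rfloor=\Theta(\epsilon^{-1/2}).$$

Then the added constant is at most $1/48$. For small $\epsilon$ we have $M\ge2$ and $n=N-L\ge\max\{M^{11},N/2\}$. Lemma 6 completes the proof. ∎

**Remark 2.** Some assumption on ramping is necessary. If $V\ge\overline C-\underline C$ and $\overline V=\overline C$, the outputs are independent once the statuses are fixed. Then $\mathcal H(f)$ is the hull of the $(y,u)$ variables, with output bounds and one perspective cone per node. That hull has a formulation of size $O(N)$ by Theorem 1. Some lower bound on $N$ is also necessary: for fixed $N$, enumerating the statuses and applying [2] gives size $O(\log(1/\epsilon))$.

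### 3.4 A Two-Period Example

An $\epsilon$-relaxation is accurate in every direction, whereas (1) uses only special objectives. The next example shows that restricting attention to those objectives does not remove the lower bound. Take

$$\underline C=1,\quad\overline C=\overline V=3,\quad V=1,\quad L=\ell=1,\quad f(x)=x^2,\quad\overline U=\underline U=0.\tag{11}$$

**Theorem 4.** *Consider generator (11) on the two-period tree with $N\ge\epsilon^{-6}$ nodes, where $\epsilon$ is sufficiently small. Let $\mathcal P\supseteq\mathcal H(f)$. Suppose that the infimum of (1) over $\mathcal P$ is within $\epsilon$ of the true optimum, for all scenario probabilities and all prices in $[0,6]$. Then both lower bounds of Theorem 3 hold for formulations of $\mathcal P$.*

*Proof.* We may use zero probabilities, since accuracy for positive probabilities extends to them by continuity. Put

$$M=\Big\lfloor\frac1{12\sqrt\epsilon}\Big\rfloor,\qquad\delta=\frac{\sqrt2-1}{M},\qquad s_j=\sqrt2-j\delta,\qquad\xi_j=\frac2{s_j}\in[\sqrt2,2].$$

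Each injection $\pi$ defines an instance. The root has price $6$. Leaf $\pi(k)$ has probability $\hat p_k=s_{k-1}^2-s_k^2$ and price $b_k=4/(s_{k-1}+s_k)$. All other leaves have probability and price zero. The probabilities sum to one, and $\xi_{k-1}<b_k<\xi_k$. Telescoping gives, for every $j$ and $\xi$,

$$(\xi-2)^2+\sum_{k>j}\hat p_k\,\xi(\xi-b_k)=(s_j\xi-2)^2.\tag{12}$$

We first show that every schedule costs at least $-9$. Suppose that $x_1=\xi+1\ge2$. The root then costs at least $(\xi-2)^2-9$. An online leaf $\pi(k)$ produces at least $\xi>b_k/2$, so it contributes at least $\hat p_k\xi(\xi-b_k)$. For some $j$, these numbers are negative exactly when $k>j$. Identity (12) gives the claim.

If instead the root is offline or $x_1<2$, the root costs more than it does at $x_1=2$. No leaf can do better than to be offline or to produce $1$, and both choices are available at $x_1=2$. So the claim holds in this case too.

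Now take the schedule with $x_1=\xi_j+1$, leaf statuses $z$, output $\xi_j$ at every online leaf, and $\varphi_m=x_m^2$. By (12), it costs

$$-9+\sum_k\hat p_k\xi_j(\xi_j-b_k)\big(z_{\pi(k)}-\mathbf 1[k>j]\big).$$

Subtracting consecutive instances of (12) gives $\hat p_k\xi_j(\xi_j-b_k)=\xi_j^2\delta^2(2j-2k+1)$. Hence the cost is $-9+2\delta^2S_{\pi,(j,z)}$, where $S$ has $\omega_j=\xi_j^2/2\in[1,2]$.

By assumption, the objective plus $9+\epsilon$ is nonnegative on $\mathcal P$. So $\mathcal P$ has the slack matrix $S+\epsilon/(2\delta^2)$. Our choice of $M$ gives $\epsilon/(2\delta^2)\le1/48$ and, for small $\epsilon$, $N-1\ge M^{11}$. Lemma 6 applies. ∎

**Remark 3.** The size comparison in Section 1 refers to the flow model of [13, Section 4.3], which charges fuel cost on the arcs of the state graph. Theorem 4 in the arXiv version of [13] instead imposes the tangent inequalities on the aggregated variables $(x,y)$, and that model is not exact. To see this, average the optimal schedules above for $j=0$ and $j=M$. Evaluating the root cost at the averaged output lowers the objective by $(2-\sqrt2)^2/4>0.08$. If the tangents approximate $f$ within $0.04$, the true piecewise linear optimum is at least $-9.08$, so the aggregated model has a strictly smaller value.

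## 4 Conclusion

We determined how far the stochastic formulation of Guan, Pan and Zhou can be compressed on large scenario trees. For quadratic cost, its size can be reduced from $O(N/\epsilon)$ to $O(N/\sqrt\epsilon)$. Under the assumptions of Theorem 3, no linear or second-order cone formulation improves on this by more than logarithmic factors in the worst case. For piecewise linear cost, we obtained size $O(N|\mathcal Q|\min\{R,L\})$, which is optimal in the cases listed in Remark 1.

We have not determined whether the factor $\min\{R,L\}$ is necessary, or what the optimal size is when $N<\epsilon^{-6}$. Our bounds also do not cover semidefinite constraints of unbounded order.
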